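# The minimum volume and maximum probability ellipsoids are not almost surely equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a continuous density $f$ on $\mathbb R^d$, $d\ge1$. Suppose that $L_\lambda=\{f\ge\lambda\}$ is an ellipsoid with boundary $\{f=\lambda\}$, near which $f$ is $C^1$ with non-vanishing gradient. Berthet and Einmahl showed that two estimators of $L_\lambda$, the minimum volume set and the maximum probability set, have a symmetric difference of volume $o(n^{-1/3})$ in probability. For estimators selected among ellipsoids, or among balls when $L_\lambda$ is a ball, we determine how far this extends to almost sure convergence. We identify the joint almost sure limit set of these two estimators and the excess mass set, at rate $(\log\log n/n)^{1/3}$. The two equivalent estimators differ by this order infinitely often. For elliptical laws, the iterated logarithm constant of their mutual distance exceeds that of the error of each of the three estimators. Along the sample sizes $\lfloor k^a\rfloor$, $a\ge1$, the equivalence holds almost surely if and only if $a>12$.

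*MSC:* Primary 62G05, 62G20; secondary 60F15.

*Keywords:* Cube root asymptotics, density level set, law of the iterated logarithm, local empirical process, minimum volume ellipsoid.

## 1. Introduction

### 1.1. Three estimators along one sequence of observations

Let $X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common law $P$ and continuous density $f$ with respect to Lebesgue measure $\mu$. We study the joint almost sure behavior of three set-valued estimators that are recomputed as the observations arrive.

**Motivation.** Berthet and Einmahl (2020) obtained cube root weak limits for the excess mass, minimum volume and maximum probability estimators of a level set. By their Corollary 3.1, the last two are interchangeable to first order, in probability. Can two statisticians who apply them to the same growing sample count on eventual agreement? We show that they cannot, and we determine how large and how frequent the disagreements are. We work with ellipsoids, the principal example of that paper, and with balls.

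Weak limits for such estimators go back to Chernoff (1964) and Kim and Pollard (1990). For ellipsoids, see Nolan (1991) and the analysis by Davies (1992) of the estimator of Rousseeuw (1985).

The closest almost sure results are the laws of the iterated logarithm of Arcones (1994) for cube root M-estimators, of Berthet and El-Nouty (2006) for the shorth, and of Dümbgen, Wellner and Wolff (2016) for the Grenander estimator. From this literature we take the normalization, and the passage from a Strassen-type law for a local empirical process (see Deheuvels and Mason, 1994) to its argmax. That method alone does not settle our question, because the two estimators have the same first-order criterion.

**Target level set.** Let $\lambda>0$. We suppose that $L_\lambda=\{f\ge\lambda\}$ belongs to a given class $\mathcal A$ of convex bodies and has boundary $\{f=\lambda\}$. Put $p_\lambda=P(L_\lambda)\in(0,1)$ and $v_\lambda=\mu(L_\lambda)$.

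**Empirical level sets.** With $P_n$ the empirical measure of $X_1,\ldots,X_n$, the excess mass, minimum volume and maximum probability sets are
$$
\begin{aligned}
L_{1,n}&\in\arg\max\{P_n(A)-\lambda\mu(A):A\in\mathcal A\},\\
L_{2,n}&\in\arg\min\{\mu(A):A\in\mathcal A,\ P_n(A)\ge p_\lambda\},\\
L_{3,n}&\in\arg\max\{P_n(A):A\in\mathcal A,\ \mu(A)\le v_\lambda\}.
\end{aligned}
$$
Under our conditions they exist for all large $n$, almost surely. Every almost sure statement below holds simultaneously for all choices of the optimizers.

### 1.2. Overview of the results

**Separation of equivalent estimators.** The statement under examination is
$$
n^{1/3}\mu(L_{2,n}\triangle L_{3,n})\to0. \tag{1.1}
$$
We prove that almost surely its left side is of order $(\log\log n)^{1/3}$ infinitely often. This follows from a joint law of the iterated logarithm: whenever a limiting criterion has several maximizers, every ordered pair of them is a limit point of the magnified pair $(L_{2,n},L_{3,n})$. We also show that (1.1) holds almost surely along $n=\lfloor k^a\rfloor$ exactly when $a>12$.

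**A second-order approach.** The exponent has the following informal explanation. The volume of $L_{2,n}$ differs from $v_\lambda$ by order $n^{-1/2}$ (Grübel, 1988; Einmahl and Mason, 1992). Such a change of volume perturbs the comparison of two competing sets by about $n^{1/4}$ observations. Their counts typically differ by about $n^{1/3}$, so their ranking is reversed with probability about $n^{-1/12}$.

The main task is to prove that the perturbation survives maximization over shapes and takes both signs. It must also be shown to do so on the rare events that drive the law of the iterated logarithm.

**Organization.** Section 2 introduces the coordinates and the two conditions. Section 3 states and illustrates the results, and Section 4 proves them.

## 2. Setup, notation and assumptions

### 2.1. The geometrical framework and condition $H_1$

Condition $H_1$ requires that $\mathcal A$ consist either of all closed ellipsoids or of all closed balls, with non-empty interior, and that $L_\lambda$ be the unit ball. The last requirement is a normalization. An affine change of variables multiplies $f$, $\lambda$ and all volumes by constants and transforms the estimators accordingly.

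**The cylinder space.** Let $S$ be the unit sphere and $\nu$ its surface measure, which is counting measure if $d=1$. Put $s_\lambda=\nu(S)=dv_\lambda$. As in Einmahl and Khmaladze (2011), we use the cylinder $\Sigma=S\times\mathbb R$ with the product $M$ of $\nu$ and Lebesgue measure. The norm of $L^2(M)$ is $\|\cdot\|_2$.

**The limiting classes.** Let $\mathcal B$ be the linear space of functions
$$
b(u)=\langle y,u\rangle+\langle Hu,u\rangle,\qquad u\in S,
$$
where $y\in\mathbb R^d$ and $H$ is a symmetric matrix. For balls, $H$ is a multiple of the identity. We write $\|b\|$ for the supremum norm and $\|b\|_1=\int|b|\,d\nu$. Put
$$
\mathcal B^*=\Big\{b\in\mathcal B:\int b\,d\nu=0\Big\},\qquad \chi_b(u,s)=1_{\{s\le b(u)\}}-1_{\{s\le0\}}.
$$

The map $b\mapsto A_b=e^H(L_\lambda+y)$ is a bijection from $\mathcal B$ to $\mathcal A$. Identifying $t\in\mathbb R$ with a constant function, we have
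$$
A_{b+t}=e^tA_b,\qquad \mu(A_{\beta+t})=v_\lambda e^{dt}\quad\text{for }\beta\in\mathcal B^*.
$$

**Magnification.** Let
$$
\ell_n=\log\log n,\qquad \varepsilon_n=(\ell_n/n)^{1/3},\qquad m_n=n\varepsilon_n^2.
$$
Write $L_{j,n}=A_{\theta_{j,n}}$ and define
$$
\mathbf b_n=\varepsilon_n^{-1}(\theta_{1,n},\theta_{2,n},\theta_{3,n}).
$$
The magnification map of Berthet and Einmahl is here $x\mapsto(x/|x|,(|x|-1)/\varepsilon)$. By Lemma 4.1, for bounded $b$ it sends $A_{\varepsilon b}\triangle L_\lambda$ to $\{\chi_b\ne0\}$, up to $M$-measure $O(\varepsilon)$. Thus the limit points of $\mathbf b_n$ describe those of the magnified random sets.

### 2.2. Condition $H_2$

Condition $H_2$ requires that $f$ be $C^1$ near $S$ and that $f'(u):=-\langle\nabla f(u),u\rangle>0$ for $u\in S$.

**Drift and limiting criteria.** For $b\in\mathcal B$ and $g\in L^2(M)$, put
$$
D(b)=\frac12\int f'b^2\,d\nu,\qquad h_g(b)=\int g\chi_b\,dM.
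$$
Let $Z(g)$ and $Z^*(g)$ be the sets of maximizers of $h_g-D$ on $\mathcal B$ and on $\mathcal B^*$, respectively. They are non-empty and compact, since $|h_g(b)-h_g(b')|\le\|g\|_2\|b-b'\|_1^{1/2}$.

## 3. Main results

### 3.1. The joint law of the iterated logarithm

Define
$$
\mathcal K=\bigcup_{\|g\|_2^2\le2\lambda}Z(g)\times Z^*(g)\times Z^*(g).
$$

**Theorem 3.1.** *Assume $H_1$ and $H_2$. With probability one, $(\mathbf b_n)$ is bounded and its set of limit points is $\mathcal K$.*

In particular, $\mathcal K$ is compact. It contains every $(b_1,b_2,b_3)\in\mathcal B\times\mathcal B^*\times\mathcal B^*$ such that
$$
\int (f')^2\big[\max(0,b_1,b_2,b_3)^3+\max(0,-b_1,-b_2,-b_3)^3\big]\,d\nu\le6\lambda. \tag{3.1}
$$
Indeed, take $g(u,s)=sf'(u)$ for $s$ in the convex hull of $0,b_1(u),b_2(u),b_3(u)$, and $g=0$ elsewhere. Then $\|g\|_2^2\le2\lambda$ and $h_g\le D$, with equality at each $b_j$.

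Hence $(0,b,-b)\in\mathcal K$ for all small $b\in\mathcal B^*$. With Lemma 4.1(b), this gives the following.

**Corollary 3.1.** *Assume $H_1$ and $H_2$. With probability one,*
$$
\limsup_{n\to\infty}\frac{\mu(L_{j,n}\triangle L_\lambda)}{\varepsilon_n}=c_j:=\max_{\mathcal K}\|b_j\|_1,\qquad j=1,2,3,
$$
$$
\limsup_{n\to\infty}\frac{\mu(L_{2,n}\triangle L_{3,n})}{\varepsilon_n}=c_{23}:=\max_{\mathcal K}\|b_2-b_3\|_1>0.
$$

Consequently, no sequence of random sets approximates both $L_{2,n}$ and $L_{3,n}$ almost surely to within $o(\varepsilon_n)$.

### 3.2. Sample sizes along which the equivalence survives

**Theorem 3.2.** *Assume $H_1$ and $H_2$. Fix $a\ge1$ and let $n$ run through $\lfloor k^a\rfloor$, $k\in\mathbb N$. With probability one:*

1. *If $a<12$, the set of limit points of $\mathbf b_n$ is $\mathcal K$.*
2. *If $a=12$, it contains $4^{-1/3}\mathcal K$.*
3. *If $a>12$, it is $\{(b_1,b_2,b_3)\in\mathcal K:b_2=b_3\}$, and (1.1) holds.*

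*Thus (1.1) holds along this sequence with probability one if $a>12$, and with probability zero if $a\le12$.*

**Theorem 3.3.** *Assume $H_1$ and $H_2$. For every $\delta>0$, with probability one,*
$$
\limsup_{N\to\infty}\frac{\log\#\{n\le N:\ n^{1/3}\mu(L_{2,n}\triangle L_{3,n})>\delta\}}{\log N}=\frac{11}{12}.
$$

### 3.3. Discussion and examples

**Elliptical laws.** For an elliptical law, $f'$ is constant after our normalization.

**Proposition 3.1.** *Assume $H_1$ and $H_2$, and that $f'$ is constant. Then*
$$
c_1=\big(6\lambda s_\lambda^2/(f')^2\big)^{1/3},\qquad c_2=c_3\le c_1,\qquad (4/\pi)^{1/3}c_1<c_{23}\le4^{1/3}c_1.
$$
*If $d\ge2$, then $c_2<c_1$. If $d=1$, then $c_2=c_1$ and $c_{23}=4^{1/3}c_1$.*

So in every dimension the two equivalent estimators stray further from each other than any of the three strays from $L_\lambda$. For the standard bivariate normal law, the proof gives $c_{23}>1.34\,c_1$.

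Berthet and Einmahl left open which estimator performs better. For elliptical laws, and with performance measured by these constants, $L_{2,n}$ and $L_{3,n}$ are strictly better than $L_{1,n}$ exactly when $d\ge2$.

**Intervals.** Let $d=1$ and $f'(1)=f'(-1)$. Then $L_{2,n}$ is a shorth and $L_{3,n}$ is Chernoff's modal interval. The pair of their midpoints, divided by $\varepsilon_n$, has the almost sure limit set
$$
\big\{(x,y):\max(0,x,y)^3+\max(0,-x,-y)^3\le3\lambda/(f')^2\big\}. \tag{3.2}
$$
This set is two-dimensional, although the joint weak limit is carried by the diagonal.

**Scope.** We do not treat polytopes or the class of all planar convex sets. We do not identify the whole limit set at $a=12$, and for $d\ge2$ we have no closed form for $c_2$ or $c_{23}$.

## 4. Proofs

Conditions $H_1$ and $H_2$ are in force, and $L=L_\lambda$. The letters $c,C$ denote positive non-random constants that may change from line to line. Probability spaces are completed, so that the suprema below are measurable.

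### 4.1. Distances, drift and maximizers

Let $e=P-\lambda\mu$ and
$$
D_0(b)=e(L)-e(A_b)=\int_{A_b\triangle L}|f-\lambda|\,d\mu.
$$

**Lemma 4.1.** *There is $r_0>0$ such that (a)–(c) hold for $\|b\|,\|b'\|\le r_0$.*

*(a) $A_b=\{0\}\cup\{e^su:u\in S,\ s\le\phi_b(u)\}$, where $\phi_0=0$ and*
$$
\|\phi_b-\phi_{b'}-(b-b')\|\le C(\|b\|+\|b'\|)\|b-b'\|. \tag{4.1}
$$

*(b) $c\|b-b'\|\le P(A_b\triangle A_{b'})\le C\|b-b'\|$. Also $\mu(A_b\triangle A_{b'})=(1+o(1))\|b-b'\|_1$ as $b,b'\to0$.*

*(c) $D_0(b)=D(b)+o(\|b\|^2)$ as $b\to0$, $D_0(b)\ge c\|b\|^2$, and*
$$
|D_0(b)-D_0(b')|\le C(\|b\|+\|b'\|)\|b-b'\|.
$$

*(d) The zero set of a nonzero $z\in\mathcal B$ has measure at most $s_\lambda/2$. For nonzero $z\in\mathcal B^*$ it is null, and $\nu\{z>c_0\|z\|\}\ge2c_0s_\lambda$, where $c_0>0$ depends only on $d$.*

*Proof.* The number $\phi_b(u)$ is the solution $s$ of $|e^se^{-H}u-y|=1$. By the implicit function theorem it is smooth in $(b,u)$ near $b=0$, with differential $b\mapsto b(u)$ there. This gives (a).

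In the coordinates $x=e^su$, the measure $\mu$ has density $(e^s)^d$ with respect to $M$, and $f(e^su)=\lambda-sf'(u)+o(s)$ uniformly in $u$. Integration along rays and the equivalence of norms on $\mathcal B$ give (b) and (c).

If $d\ge2$, then $z$ is analytic on the connected manifold $S$, so its zero set is null. If $d=1$, the claims about zero sets are immediate. Finally, for $z\in\mathcal B^*$ and a suitable $c_0$,
$$
3c_0s_\lambda\|z\|\le\tfrac12\|z\|_1=\int z^+d\nu\le c_0s_\lambda\|z\|+\|z\|\,\nu\{z>c_0\|z\|\}.\qquad\square
$$

The next lemma isolates three prescribed maximizers while keeping a tie between the last two.

**Lemma 4.2.** *Let $(b_1,b_2,b_3)\in Z(g_0)\times Z^*(g_0)\times Z^*(g_0)$ and $0<\eta<1$. There are a compactly supported Lipschitz function $g$ with $\|g-g_0\|_2<\eta$, and closed balls $U_1$ of $\mathcal B$ and $U_2,U_3$ of $\mathcal B^*$, with centers $b_j'$ and common radius $\rho>0$, such that:*

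*(a) every point of $U_j$ is within $\eta$ of $b_j$;*

*(b) $Z(g)$ lies in the interior of $U_1$, while $Z^*(g)$ lies in the union of the relative interiors of $U_2$ and $U_3$ and meets both;*

*(c) $\nu\{|b_2'-b_3'|\le4\rho\}\le\eta s_\lambda$. In particular, $U_2\cap U_3=\emptyset$.*

*Proof.* Put $\Phi_0=h_{g_0}-D$. For $t\downarrow0$, let
$$
b_1'=b_1+2t,\qquad b_2'=b_2,\qquad b_3'(u)=b_3(u)+tu_1,
$$
where $u_1$ is the first coordinate of $u$. The Cauchy–Schwarz inequality and absolute continuity of the integral of $g_0^2$ give $\Phi_0(b_j')-\Phi_0(b_j)=o(\sqrt t)$. Choose a positive $r=o(t)$ such that these differences are also $o(\sqrt r)$. Then $|b_i'-b_j'|/r\to\infty$ almost everywhere for $i\ne j$, and $\operatorname{dist}(b_1',\mathcal B^*)/r\to\infty$.

Define
$$
\kappa(z)=s_\lambda^{-1}\int(1-|z|)^+d\nu,\qquad \kappa_j(b)=\kappa\big((b-b_j')/r\big).
$$
Up to an additive constant, $\sqrt r\,\kappa_j=h_{g_j}$ for a function $g_j$ with $\|g_j\|_2^2=2/s_\lambda$.

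By Lemma 4.1(d) and compactness, there is $K$ such that $\|z\|\ge K$ implies $\kappa(z)\le0.51$ on $\mathcal B$ and $\kappa(z)\le0.01$ on $\mathcal B^*$. Set $\rho=Kr$. For small $t$, the separation of the centers gives (a), (c) and
$$
\kappa_i\le0.01\ \text{on }U_j\ (i\ne j),\qquad \kappa_1+\kappa_2+\kappa_3\le1.01\ \text{on }\mathcal B,\qquad \kappa_1\le0.51\ \text{on }\mathcal B^*.
$$

For $y\in[0.9,1.1]$, let $k_y=1.5\kappa_1+\kappa_2+y\kappa_3$. These bounds imply:

- $k_y(b_1')\ge1.5$, while $k_y\le1.4$ outside the interior of $U_1$;
- $k_y(b_2')\ge1$, while $k_y\le0.8$ on $\mathcal B^*$ outside the relative interiors of $U_2$ and $U_3$;
- $k_{0.9}\le0.93$ on $U_3$;
- $k_{1.1}\le1.03$ on $U_2$, while $k_{1.1}(b_3')\ge1.1$.

Fix $\sigma>0$ with $4\sigma\sqrt{2/s_\lambda}<\eta/2$, and take $g=g_0+\sigma(1.5g_1+g_2+yg_3)$. Up to a constant, $h_g-D=\Phi_0+\sigma\sqrt r\,k_y$. Each $b_j'$ maximizes $\Phi_0$ on its space up to $o(\sqrt r)$. Hence, for a small fixed $t$, the inclusions in (b) hold for all $y$, with a uniform positive margin. The maximum over $U_2$ exceeds that over $U_3$ at $y=0.9$, and the reverse holds at $y=1.1$.

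These strict comparisons persist if $g_0,\ldots,g_3$ are replaced by sufficiently close compactly supported Lipschitz functions. Indeed, all maximizers stay in a bounded set, on which the criterion changes uniformly little. The intermediate value theorem then gives a $y$ for which the two maxima agree. $\square$

### 4.2. Concentration lemmas

Write $\alpha_n=n(P_n-P)$. We use two standard bounds for the Vapnik–Chervonenkis class $\mathcal A$.

First, let $W$ be a Borel set with $P(W)\le q$. Let $\mathcal F$ be a class of functions $\psi=(1_A-1_{A'})1_W$, with $A,A'\in\mathcal A$ and $P\psi^2\le\sigma^2\le q$. For $x\ge1$ and $y=x+\log(q/\sigma^2)$,
$$
\mathbb P\Big(\max_{k\le n}\sup_{\psi\in\mathcal F}|\alpha_k(\psi)|>C\big(\sqrt{n\sigma^2y}+y\big)\Big)\le Ce^{-x}, \tag{4.2}
$$
where $C$ depends only on $d$. This combines Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) with the inequalities of Talagrand (1996) and Montgomery-Smith (1993).

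Second, let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. Conditioning on its total mass and applying the usual Vapnik–Chervonenkis bound gives
$$
\mathbb E\sup_{A\in\mathcal A}|\Pi(A)-\Lambda(A)|\le C\Lambda(\mathbb R^d)^{1/2}. \tag{4.3}
$$

Define
$$
\xi_n(b)=\frac{\alpha_n(A_{\varepsilon_nb})-\alpha_n(L)}{m_n},\qquad F_n(b)=\alpha_n(A_b)-\alpha_n(L)-nD_0(b).
$$
Thus $F_n(b)/n$ is the empirical excess mass of $A_b$ minus that of $L$.

**Lemma 4.3.** *Almost surely, for all large $n$ and all $\|b\|,\|b'\|\le r_0$,*
$$
-Cm_n-Cn\|b\|^2\le F_n(b)\le Cm_n-cn\|b\|^2, \tag{4.4}
$$
$$
|\alpha_n(A_b)-\alpha_n(A_{b'})|\le C\big(\sqrt{n\|b-b'\|\log n}+\log n\big). \tag{4.5}
$$
*Moreover, almost surely every subsequence of $(\xi_n)$ has a further subsequence converging locally uniformly to some $h_g$ with $\|g\|_2^2\le2\lambda$.*

*Proof.* Apply (4.2) to the pairs with $\|b\|,\|b'\|\le r$ and $\|b-b'\|\le\delta\le r$, taking $q=Cr$ and $\sigma^2=C\delta$. We use the Borel–Cantelli lemma along $n=2^i$, with three choices of parameters.

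First take $x=3\ell_n$, and let $r=\delta$ range over the $O(\log n)$ numbers $2^{-k}r_0\ge1/n$. This yields
$$
|\alpha_n(A_b)-\alpha_n(L)|\le Cm_n\max(1,\|b\|/\varepsilon_n)^{1/2},
$$
and hence (4.4). Next, $r=r_0$, the same values of $\delta$, and $x=\log n$ give (4.5). Finally, taking $r$ and $\delta$ proportional to $\varepsilon_n$, and $x=2\ell_n$, shows that $(\xi_n)$ is almost surely asymptotically equicontinuous on bounded sets. As $\xi_n(0)=0$, the Arzelà–Ascoli argument gives subsequential continuous limits.

To identify them, fix finitely many $b_i\in\mathcal B$ and $y_i\in\mathbb R$. Put $\chi=\sum y_i\chi_{b_i}$ and $\psi_N=\sum y_i(1_{A_{\varepsilon_Nb_i}}-1_L)$. Then $P\psi_N^2=(\lambda\|\chi\|_2^2+o(1))\varepsilon_N$. For fixed $x>0$, Bernstein's maximal inequality gives
$$
\mathbb P\Big(\max_{n\le N}\alpha_n(\psi_N)>xm_N\Big)\le\exp\Big(-\frac{x^2\ell_N}{2\lambda\|\chi\|_2^2+o(1)}\Big).
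$$
For $x^2>2\lambda\|\chi\|_2^2$, this is summable along every geometric sequence. Let the ratio of that sequence decrease to 1 and use equicontinuity. Almost surely, every limit $h$ then satisfies
$$
\sum y_ih(b_i)\le\sqrt{2\lambda}\,\|\chi\|_2.
$$
This holds simultaneously for a countable dense family of choices, and hence for all choices. The Riesz representation theorem gives $h=h_g$ with $\|g\|_2^2\le2\lambda$. $\square$

For $j=2,3$, write $\theta_{j,n}=\beta_{j,n}+t_{j,n}$, with $\beta_{j,n}\in\mathcal B^*$ and $t_{j,n}\in\mathbb R$.

**Lemma 4.4.** *There is a constant $R_0$ such that almost surely, for all large $n$, the estimators exist and every choice of them satisfies the following.*

*(a) The norms of $\theta_{1,n},\beta_{2,n},\beta_{3,n}$ are at most $R_0\varepsilon_n$, and $|t_{2,n}|+|t_{3,n}|\le C\sqrt{\ell_n/n}$.*

*(b) $\theta_{1,n}$ maximizes $F_n$ on $\mathcal B$, and $\beta_{3,n}$ maximizes $F_n$ on $\mathcal B^*$.*

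*(c) For all $\beta\in\mathcal B^*$ with $\|\beta\|\le\varepsilon_n\log n$,*
$$
F_n(\beta_{2,n})\ge F_n(\beta)-n^{1/4}\log n.
$$
*For the same $\beta$, we have $F_n(\beta_{2,n}+t)\ge F_n(\beta+t)-Cn^{1/4}/\log n$ whenever*
$$
\Big|t+\frac{\alpha_n(L)}{n\lambda s_\lambda}\Big|\le n^{-1/2}(\log n)^{-3}. \tag{4.6}
$$

*Proof.* Since $\mu\{|f-\lambda|<\delta\}\to0$ as $\delta\downarrow0$, the convergence $D_0(b)\to0$ implies $\mu(A_b\triangle L)\to0$. This implies $b\to0$, because the symmetric difference and Hausdorff metrics induce the same topology on convex bodies (Shephard and Webster, 1965).

Almost surely $\sup_{\mathcal A}|P_n-P|\to0$. Use $L$ as a competitor for $j=1,3$, and $e^tL$ with a small $t>0$ for $j=2$. Any feasible $A_b$ that does at least as well has $D_0(b)\le Ct+o(1)$. So each problem can eventually be restricted to an arbitrarily small compact neighborhood of $0$. The optimum is attained there, since $b\mapsto P_n(A_b)$ is upper semicontinuous. This proves existence and $\theta_{j,n}\to0$.

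We have $t_{3,n}\le0$, so $A_{\beta_{3,n}}$ contains $L_{3,n}$ and is also optimal. This proves (b), and (4.4) then bounds $\theta_{1,n}$ and $\beta_{3,n}$. The set $A_{\beta_{3,n}}\setminus L_{3,n}$ contains no observation, so (4.5) gives $|t_{3,n}|\le C\log n/n$.

For $t<t_{2,n}$ and $\beta\in\mathcal B^*$, minimality gives $P_n(A_{\beta+t})<p_\lambda$. Let $t\uparrow t_{2,n}$ and use (4.5). For $\|\beta\|\le r_0/2$, we get $nP_n(A_{\beta+t_{2,n}})\le np_\lambda+C\log n$. Since $P_n(L_{2,n})\ge p_\lambda$, it follows that
$$
F_n(\theta_{2,n})\ge F_n(\beta+t_{2,n})-C\log n, \tag{4.7}
$$
$$
n\lambda v_\lambda(e^{dt_{2,n}}-1)=-\alpha_n(L)-F_n(\theta_{2,n})+O(\log n). \tag{4.8}
$$

Take $\beta=0$ in (4.7) and apply (4.4). This gives
$$
|F_n(\theta_{2,n})|+n\|\theta_{2,n}\|^2\le C(m_n+nt_{2,n}^2).
$$
Since $t_{2,n}\to0$, (4.8) and the classical law of the iterated logarithm for $\alpha_n(L)$ complete the proof of (a). They also give
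$$
t_{2,n}=-\alpha_n(L)/(n\lambda s_\lambda)+O(\varepsilon_n^2).
$$

For (c), replace $t_{2,n}$ on both sides of (4.7) by $t$, where either $t=0$ or $t$ satisfies (4.6). By (4.5) and Lemma 4.1(c), this costs at most $C\sqrt{n|t-t_{2,n}|\log n}+n^{1/5}$. Both inequalities follow. $\square$

**Lemma 4.5.** *Fix $\delta>0$ and let $\mathcal V_n=\{\beta\in\mathcal B^*:\|\beta\|\le R_0\varepsilon_n\}$. Let $E_n(\delta)$ be the event that there are $\beta,\beta'\in\mathcal V_n$ with*
$$
\|\beta-\beta'\|\ge\delta n^{-1/3},\qquad F_n(\beta')=\max_{\mathcal V_n}F_n\le F_n(\beta)+n^{1/4}\log n.
$$
*Then $\mathbb P(E_n(\delta))\le n^{-1/12}(\log n)^2$ for large $n$.*

*Proof.* Put $x=n^{1/4}\log n$, $k=\lceil n^{1/3}x^2\rceil$ and $\bar F_i=\max_{\mathcal V_n}F_i$. On $\mathcal B^*$, we have $F_i(\beta)=\sum_{l\le i}(1_{A_\beta}-1_L)(X_l)$. Averaging over subsamples of size $n$ shows that $\mathbb E\bar F_{n+k}/(n+k)\le\mathbb E\bar F_n/n$. By (4.2), $\mathbb E\bar F_n\le C\sqrt{n\varepsilon_n}$. Therefore
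$$
\mathbb E(\bar F_{n+k}-\bar F_n)\le Ck\varepsilon_n^2.
$$

Condition on the first $n$ observations, and let $F^\circ=F_{n+k}-F_n$. For any maximizer $\beta'$, we have $\bar F_{n+k}-\bar F_n\ge F^\circ(\beta')$, and the right side has conditional mean at least $-Ck\varepsilon_n^2$. On $E_n(\delta)$, we have the stronger bound
$$
\bar F_{n+k}-\bar F_n\ge F^\circ(\beta')+\big(F^\circ(\beta)-F^\circ(\beta')-x\big)^+.
$$
Here $F^\circ(\beta)-F^\circ(\beta')$ is a sum of $k$ independent variables bounded by 1. Its mean is $O(k\varepsilon_n^2)=o(x)$ and its variance is at least $c\delta x^2$. By the Berry–Esseen inequality, it exceeds $2x$ with probability at least some $c_\delta>0$.

Hence $c_\delta x\,\mathbb P(E_n(\delta))\le Ck\varepsilon_n^2$, which gives the result. $\square$

### 4.3. Processes on a block of sample sizes

Fix $g,U_1,U_2,U_3$ from Lemma 4.2, with $\eta<c_0/2$. Put
$$
\Phi=h_g-D,\qquad I=\|g\|_2^2/(2\lambda).
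$$
Choose $R\ge R_0$ such that each $U_j$ lies in $\{\|b\|\le R\}$ and $g$ vanishes for $|s|>R$.

For a small $\gamma\in(0,1)$, let $N_r=\lceil\exp(r^{1+\gamma})\rceil$. In the $r$th block, write
$$
N=N_r,\quad n_0=2N_{r-1},\quad \varepsilon=\varepsilon_N,\quad w=N^{1/4}(\log N)^{-2/3}.
$$
For large $r$, we have $n_0\le N(\log N)^{-10}$. Let $\mathcal S=\{e^{\varepsilon s}u:u\in S,\ |s|\le R+2\}$, and put $q=P(\mathcal S)=O(\varepsilon)$.

**Decoupling the volume from the boundary.** We construct $X_i$, $n_0<i\le2N$, independently of the earlier blocks. The following ingredients are mutually independent.

- Independent copies $(\zeta_i,\pi_i)$ of a pair in which $\zeta_i$ is Bernoulli$(q)$, $\pi_i$ is Poisson$(q)$, and $\zeta_i=1$ whenever $\pi_i\ge1$. Then $\mathbb E(\zeta_i-\pi_i)^2\le2q^2$.
- An independent sequence $Y_1,Y_2,\ldots$ with law $P(\cdot\mid\mathcal S)$.
- An independent sequence $(X_i')$ with law $P$, coupled with a standard Brownian motion $B$. By Komlós, Major and Tusnády (1976), we can arrange that the first $2N$ centered partial sums of $1_L(X_i')$ stay within $C\log N$ of $\sqrt{p_\lambda(1-p_\lambda)}\,B$, with probability at least $1-1/N$.

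If $\zeta_i=1$, let $X_i$ be the next unused $Y_k$. If $\zeta_i=0$, let $X_i=X_i'$ when $X_i'\notin\mathcal S$, and otherwise draw $X_i$ afresh from $P(\cdot\mid\mathcal S^c)$. The pairs $(X_i,X_i')$ are independent, $X_i$ has law $P$, and $\mathbb P(X_i\ne X_i')\le2q$. Our theorems concern only the law of $(X_i)$, so we may use this realization.

For $n_0<n\le2N$, define
$$
\Pi_n=\sum_{k\le\pi_{n_0+1}+\cdots+\pi_n}\delta_{Y_k},\qquad
T_n=-\frac{\sqrt{p_\lambda(1-p_\lambda)}}{n\lambda s_\lambda}\,B(n-n_0).
$$
The process $\Pi_n$ is Poisson with intensity $(n-n_0)f1_{\mathcal S}$ and has independent increments in $n$. The family $(T_n)$ is independent of $(\Pi_n)$. For $\|b\|\le(R+1)\varepsilon$, put
$$
G_n(b)=F_{n_0}(b)+\Pi_n(A_b)-\Pi_n(L)-(n-n_0)\lambda\big(\mu(A_b)-v_\lambda\big).
$$

Apply Kolmogorov's inequality twice. Outside an event of probability $O(N^{-1/20})$, the partial sums of $\zeta_i-\pi_i$ are bounded in absolute value by $N^{1/5}$, and those of $1_L(X_i)-1_L(X_i')$ by $N^{2/5}$. Also $|\alpha_{n_0}(L)|\le\sqrt{n_0\log N}$ eventually. Hence almost surely, for large $r$ and all $N\le n\le2N$,
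$$
\sup_b|F_n(b)-G_n(b)|\le N^{1/5},\qquad t=T_n\text{ satisfies (4.6)}. \tag{4.9}
$$

By (4.5) and Lemma 4.1(c), almost surely for large $r$ we also have
$$
\sup_b|F_{n_0}(b)|\le\frac{m_N}{\log N},\qquad
\sup_{\|b-b'\|\le2N^{-1/2}}|F_{n_0}(b)-F_{n_0}(b')|\le\frac{N^{1/4}}{\log N}=o(w). \tag{4.10}
$$
All these suprema are restricted to the domain of $G_n$. Probabilities within a block will be conditional on earlier blocks satisfying (4.10), and all estimates are uniform in that conditioning.

**The two competitors.** For $|t|\le2N^{-1/2}$ and $j=2,3$, let
$$
\Psi_{j,n}(t)=\max_{\beta\in U_j}\big\{F_{n_0}(\varepsilon\beta+t)+\Pi_n(A_{\varepsilon\beta+t})\big\},
$$
$$
\Delta_n(t)=\Psi_{2,n}(t)-\Psi_{3,n}(t),\qquad \Gamma_n(t)=\Delta_n(t)-\Delta_n(0).
$$
Thus $\Delta_n(t)$ is the difference between the maxima of $G_n(\varepsilon\beta+t)$ over $U_2$ and over $U_3$. We seek sample sizes with $\Delta_n(0)\le-w$ and $\Delta_n(T_n)\ge w$.

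Let $\mathbb Q$ be the law obtained by changing the intensity of the increments of $(\Pi_n)$, for $n\le(1+\gamma)N$, from $f$ to
$$
\tilde f(e^{\varepsilon s}u)=f(e^{\varepsilon s}u)+\varepsilon g(u,s)\qquad\text{on }\mathcal S.
$$
Under $\mathbb Q$, the process $B$ remains an independent Brownian motion.

The next lemma is the second-order estimate. Its first step uses the coupling principle of Chatterjee (2019). The disjointness argument within that step is analogous to the use of normal cones by Nazarov (2003).

**Lemma 4.6.** *Uniformly in $N\le n\le(1+\gamma)N$ and $N^{-1/2}\le t\le2N^{-1/2}$,*
$$
\mathbb Q\big(\Gamma_n(t)\ge3w\big)+\mathbb Q\big(\Gamma_n(-t)\ge3w\big)\ge\tfrac12-o(1).
$$

*Proof.* Drop the index $n$, and regard $\Psi_j,\Delta,\Gamma$ as functions of the configuration $\Pi$. Let $\Lambda$ be the intensity measure of $\Pi$ under $\mathbb Q$.

*Step 1: adding points without noticeably changing the law.* Let $\mathcal U\subset U_2$ be an ordered $1/N$-net with at most $N^C$ elements. Let $\hat\beta(\Pi)$ be the first maximizer over $\mathcal U$ of the expression defining $\Psi_2(t)$. For $\beta\in\mathcal U$, put
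$$
W_\beta=A_{\varepsilon\beta+t}\setminus A_{\varepsilon\beta}.
$$
Then $c\sqrt N\le\Lambda(W_\beta)\le C\sqrt N$. Set $k=30w/c_0$ and $\tau_\beta=k/\Lambda(W_\beta)$. Let $\Pi'_\beta$ be Poisson with intensity $\tau_\beta\Lambda|_{W_\beta}$, independently of $\Pi$, and put
$$
\Pi^+=\Pi+\Pi'_{\hat\beta(\Pi)}.
$$
Every added point lies in the maximizing set. Therefore $\hat\beta(\Pi^+)=\hat\beta(\Pi)$.

For fixed $\beta$, the law of $\Pi+\Pi'_\beta$ has density $J_\beta=e^{-k}(1+\tau_\beta)^{\Pi(W_\beta)}$ with respect to that of $\Pi$. Put $J^*=\max(1,\max_\beta J_\beta)$. For any measurable set $\mathcal E$ of configurations,
$$
\begin{aligned}
\mathbb Q(\Pi^+\in\mathcal E)
&\le\sum_{\beta\in\mathcal U}\mathbb Q\big(\Pi+\Pi'_\beta\in\mathcal E,\ \hat\beta(\Pi+\Pi'_\beta)=\beta\big)\\
&=\mathbb E_{\mathbb Q}\big[1_{\mathcal E}(\Pi)J_{\hat\beta(\Pi)}\big]
\le\mathbb Q(\Pi\in\mathcal E)+\mathbb E_{\mathbb Q}J^*-1.
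\end{aligned}
$$

With $p=(\log N)^{7/6}$ we have $p\tau_\beta\le1$, and so
$$
\mathbb E_{\mathbb Q}J_\beta^p=\exp\big\{\Lambda(W_\beta)\big((1+\tau_\beta)^p-1-p\tau_\beta\big)\big\}\le\exp\big\{Cp^2(\log N)^{-4/3}\big\}.
$$
Thus $\mathbb E_{\mathbb Q}J^*\le(N^C+1)^{1/p}\exp\{Cp(\log N)^{-4/3}\}\to1$. We conclude that
$$
\mathbb Q(\Pi^+\in\mathcal E)\le\mathbb Q(\Pi\in\mathcal E)+o(1). \tag{4.11}
$$

*Step 2: the effect on $\Gamma(t)$.* Under the normalized restriction of $\Lambda$ to $W_\beta$, the direction $u$ has density $(1+o(1))/s_\lambda$, uniformly in $u$ and $\beta$.

Let $\beta'\in U_2$. By (4.1) and Lemma 4.1(d), we have $\phi_{\varepsilon\beta'}\le\phi_{\varepsilon\beta}$ on a set of measure at least $2c_0s_\lambda$. Hence $A_{\varepsilon\beta'}$ contains at most a proportion $1-c_0$ of the $\Lambda$-mass of $W_\beta$.

Now let $\beta'\in U_3$ and $t'\in\{0,t\}$, and put $p_0=\nu\{b_3'>b_2'+4\rho\}/s_\lambda$. By Lemma 4.2(c), the proportion of $W_\beta$ contained in $A_{\varepsilon\beta'+t'}$ lies between $p_0-o(1)$ and $p_0+\eta+o(1)$.

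Apply (4.3) conditionally on $\Pi$. With probability tending to one, the number of added points in every $A\in\mathcal A$ is $k$ times the corresponding proportion, up to a uniform $o(k)$.

With probability tending to one, restricting $\Psi_2(t)$ to the net also loses only $o(w)$. Indeed, every $A_{\varepsilon\beta'+t}$ with $\beta'\in U_2$ lies in $A_{\varepsilon\beta+t+1/N}$ for a nearest net point $\beta$. The layers $A_{\varepsilon\beta+t+1/N}\setminus A_{\varepsilon\beta+t}$ have bounded $\Lambda$-mass. By a union bound, with probability tending to one none contains more than $\log N$ points. The term $F_{n_0}$ is controlled by (4.10).

So, with probability tending to one and up to errors $o(k)$, passing from $\Pi$ to $\Pi^+$ raises

- $\Psi_2(t)$ by at least $k$;
- $\Psi_2(0)$ by at most $(1-c_0)k$;
- $\Psi_3(t)-\Psi_3(0)$ by at most $\eta k$.

It therefore raises $\Gamma(t)$ by at least $(c_0-\eta-o(1))k>10w$. By (4.11),
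$$
\mathbb Q(|\Gamma(t)|\le5w)\le\mathbb Q(\Gamma(t)>5w)+o(1).
$$
It follows that
$$
\mathbb Q(|\Gamma(t)|>5w)\ge\tfrac12-o(1). \tag{4.12}
$$

*Step 3: the sign.* Let $\check\Pi$ be the image of $\Pi$ under $x\mapsto e^{-t}x$. Then $\check\Pi(A_{b-t})=\Pi(A_b)$, so (4.10) gives
$$
\Gamma(-t;\check\Pi)=-\Gamma(t;\Pi)+o(w).
$$
The functional $\Gamma$ depends only on the points in $\{e^{\varepsilon s}u:|s|\le R+1\}$. On this shell, $\tilde f$ is bounded away from zero and Lipschitz along rays, uniformly in $N$. The intensities of $\check\Pi$ and $\Pi$ there have ratio $1+O(t)$.

The Kullback–Leibler divergence between the two restricted processes is therefore $O(N\varepsilon t^2)=o(1)$. By Pinsker's inequality,
$$
\mathbb Q(\Gamma(-t)\ge3w)\ge\mathbb Q(\Gamma(t)<-5w)-o(1).
$$
Together with (4.12), this proves the lemma. $\square$

Fix $a\ge1$, and let $\mathcal N$ be the set of integers $\lfloor k^a\rfloor$ in $[N,(1+\gamma)N]$. Its cardinality is of order $N^{1/a}$, and its gaps are at least $cN^{1-1/a}$.

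**Lemma 4.7.** *Suppose that $I<1$. For every sufficiently small $\gamma$, almost surely infinitely many blocks satisfy*
$$
\theta_{1,n}\in\varepsilon U_1,\qquad \beta_{2,n},\beta_{3,n}\in\varepsilon(U_2\cup U_3)\qquad\text{for all }n\in\mathcal N. \tag{4.13}
$$
*If $a<12$, or if $a=12$ and $I<1/4$, then almost surely infinitely many blocks satisfy both (4.13) and*
$$
\#\{n\in\mathcal N:\beta_{2,n}\in\varepsilon U_2,\ \beta_{3,n}\in\varepsilon U_3\}\ge N^{1/a-1/12}/\log N>0. \tag{4.14}
$$

*Proof.* The constants $C_1,C_2,\ldots$ do not depend on $\gamma$, whereas $c$ and $C$ may.

*Step 1: an independent count that decides the comparison.* By Lemma 4.2(c), at least one of the sets
$$
\{(u,s):b_3'(u)+2\rho<s<b_2'(u)-2\rho\},\qquad \{(u,s):b_2'(u)+2\rho<s<b_3'(u)-2\rho\}
$$
has positive $M$-measure. Choose a subset $V_0$ of it with $M(V_0)=\gamma$. Put $V=\{e^{\varepsilon s}u:(u,s)\in V_0\}$, so that $P(V)\sim\lambda\gamma\varepsilon$.

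For large $N$, the set $V$ lies inside all the sets used in one of $\Psi_{2,n},\Psi_{3,n}$, and outside all those used in the other. Define $G_n'$ and $\Delta_n'$ by replacing $\Pi_n|_V$ with $(n-n_0)P|_V$. With a fixed sign,
$$
\Delta_n(t)=\Delta_n'(t)\pm\big(\Pi_n(V)-(n-n_0)P(V)\big). \tag{4.15}
$$
In particular, $\Gamma_n$ does not depend on the points in $V$.

Apply (4.2) to the observations of the block, with $W=V$, $q=\sigma^2=P(V)$ and $x=2\ell_N$. The coupling transfers this bound to $\Pi_n$ with error at most $N^{1/5}$. Thus almost surely, for large $r$,
$$
\max_{n\in\mathcal N}\sup_b|G_n(b)-G_n'(b)|\le C_1\sqrt\gamma\,m_N. \tag{4.16}
$$

*Step 2: a favorable configuration outside $V$.* Uniformly in $\|b\|\le R+1$, the $\mathbb Q$-mean of $G_n'(\varepsilon b)/m_N$ is
$$
\frac{n-n_0}{N}\Big(h_{g1_{\Sigma\setminus V_0}}(b)-D(b)\Big)+o(1).
$$
By (4.3) and Doob's inequality, its fluctuations are $O_{\mathbb Q}(\sqrt{N\varepsilon}/m_N)=o_{\mathbb Q}(1)$, uniformly in $n$ and $b$. As $g$ is bounded, the event
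$$
\Xi_1=\Big\{\max_{n\in\mathcal N}\ \sup_{\|b\|\le R+1}\big|G_n'(\varepsilon b)/m_N-\Phi(b)\big|\le C_2\gamma\Big\}
$$
has $\mathbb Q$-probability tending to one.

Call $n\in\mathcal N$ *good* if $|T_n|\le2N^{-1/2}$ and $\Gamma_n(T_n)\ge3w$. The variable $T_n$ is centered Gaussian, has variance of order $1/N$, and is independent of $\Pi_n$. By Lemma 4.6, each $n$ is good with $\mathbb Q$-probability at least $2c_*$, for some $c_*>0$. Let $\Xi_2$ be the event that at least a fraction $c_*$ of $\mathcal N$ is good. Then $\mathbb Q(\Xi_2)\ge c_*$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ has variance $O(\ell_N)$ and mean
$$
\big(\lfloor(1+\gamma)N\rfloor-n_0\big)\int_{\mathcal S}\big(\tilde f\log(\tilde f/f)-\tilde f+f\big)\,d\mu=\big((1+\gamma)I+o(1)\big)\ell_N.
$$
Chebyshev's inequality and a change of measure give, for large $N$,
$$
\mathbb P(\Xi_1\cap\Xi_2)\ge(\log N)^{-I-2\gamma}. \tag{4.17}
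$$

*Step 3: near ties at good sample sizes.* Condition on $B$ and on the Poisson processes outside $V$, and suppose that $\Xi_1\cap\Xi_2$ occurs. Under this conditioning, $(\Pi_n(V))$ is still a random walk with Poisson$(P(V))$ increments. Let $Y$ be the number of good $n$ with $\Delta_n(0)\in[-2w,-w]$.

The maxima of $\Phi$ over $U_2$ and $U_3$ agree, so $|\Delta_n'(0)|\le2C_2\gamma m_N$. By (4.15), each event counted by $Y$ asks $\Pi_n(V)$ to fall in an interval of length $w$, within $C_3\gamma m_N$ of its mean.

By Stirling's formula, a Poisson law with large mean $z$ gives mass at least $cz^{-1/2}\exp\{-(i-z)^2/z\}$ to each integer $i$ with $|i-z|\le z/2$. Here $z$ is of order $\gamma N\varepsilon$, and $m_N^2/(N\varepsilon)=\ell_N$. Put
$$
\omega=\frac{N^{1/a}w}{\sqrt{N\varepsilon}}=N^{1/a-1/12}(\log N)^{-2/3}\ell_N^{-1/6}.
$$
We obtain, conditionally,
$$
\mathbb EY\ge c\,\omega(\log N)^{-C_4\gamma}.
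$$

The largest atom of a Poisson law with mean $z$ is at most $Cz^{-1/2}$. Hence, given the walk up to time $n$, the expected number of later times counted by $Y$ is at most
$$
\sum_{n'\in\mathcal N,\ n'>n}\frac{Cw}{\sqrt{(n'-n)\varepsilon}}\le\sum_{1\le i\le CN^{1/a}}\frac{Cw}{\sqrt{iN^{1-1/a}\varepsilon}}\le C\omega.
$$
Thus $\mathbb EY^2\le(1+C\omega)\mathbb EY$. The Paley–Zygmund inequality gives
$$
\mathbb P\big(Y\ge\tfrac12\mathbb EY\big)\ge c\min(1,\omega)(\log N)^{-C_4\gamma}. \tag{4.18}
$$
If $C_4\gamma<1/4$, then $\frac12\mathbb EY\ge N^{1/a-1/12}/\log N$ for large $N$.

*Step 4: conclusion.* For large $N$, the factor $\min(1,\omega)$ equals 1 if $a<12$, and is at least $(\log N)^{-3/4}$ if $a=12$. Since $\log N_r\sim r^{1+\gamma}$, the lower bounds in (4.17) have divergent sum when $I<1$ and $\gamma$ is small. Under the additional hypothesis of the lemma, so do their products with the bounds in (4.18).

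These bounds are conditional on the earlier blocks, and (4.10) holds eventually. Lévy's conditional Borel–Cantelli lemma therefore shows that $\Xi_1$ occurs infinitely often. Under the additional hypothesis, it does so together with $Y\ge N^{1/a-1/12}/\log N$.

Consider such a block with $r$ large. By (4.9) and (4.16), the function $F_n(\varepsilon\,\cdot)/m_N$ is within $C_5\sqrt\gamma$ of $\Phi$ on $\{\|b\|\le R+1\}$. By Lemma 4.2(b), $\Phi$ stays below its maximum on $\mathcal B$ by a fixed margin outside $U_1$. The same holds on $\mathcal B^*$ outside $U_2\cup U_3$. Since $n^{1/4}\log n=o(m_N)$, Lemma 4.4 gives (4.13) for small $\gamma$.

At each time counted by $Y$, we have $\Delta_n(0)\le-w$ and $\Delta_n(T_n)\ge w$. The errors in (4.9) and in the second inequality of Lemma 4.4(c) are $o(w)$. Hence $\beta_{3,n}\notin\varepsilon U_2$ and $\beta_{2,n}\notin\varepsilon U_3$. This proves (4.14). $\square$

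### 4.4. Proof of Theorems 3.1 and 3.2

Lemma 4.4 shows that $(\mathbf b_n)$ is almost surely bounded. Suppose that it converges along a subsequence. By Lemmas 4.1(c) and 4.3, along a further subsequence $F_n(\varepsilon_n\,\cdot)/m_n$ converges locally uniformly to some $h_g-D$ with $\|g\|_2^2\le2\lambda$. By Lemma 4.4, the limit of $\mathbf b_n$ lies in $Z(g)\times Z^*(g)\times Z^*(g)$. So every limit point belongs to $\mathcal K$.

Lemmas 4.1(b) and 4.4 also show that, for fixed $\delta>0$, almost surely for large $n$,
$$
n^{1/3}\mu(L_{2,n}\triangle L_{3,n})>\delta\quad\Longrightarrow\quad E_n(c\delta)\text{ occurs}. \tag{4.19}
$$
If $a>12$, the probabilities in Lemma 4.5 are summable along $\lfloor k^a\rfloor$. This proves (1.1) along that sequence, and forces $b_2=b_3$ at all its limit points.

Conversely, let $\mathbf b\in\mathcal K$, with associated function $g_0$. For $0<y<1$, put $g_y(u,s)=yg_0(u,s/y)$. Then
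$$
(h_{g_y}-D)(yb)=y^2(h_{g_0}-D)(b),\qquad \|g_y\|_2^2\le2\lambda y^3.
$$
Apply Lemma 4.2 to $y\mathbf b$ and $g_y$. For small $\eta$, the resulting $I$ is less than 1, and less than $1/4$ if $y^3<1/4$.

Within a block, $1\le\varepsilon/\varepsilon_n\le1+\gamma$ and $t_{j,n}=o(\varepsilon_n)$. Lemma 4.7 therefore gives, almost surely, a limit point whose coordinates are within $\eta+R\gamma$ of those of $y\mathbf b$, in each of the following cases:

- $a<12$, by (4.13) and (4.14);
- $a=12$ and $y^3<1/4$, for the same reason;
- $a$ arbitrary and $b_2=b_3$, by (4.13) alone.

Let $\gamma\downarrow0$ and then $\eta\downarrow0$ along sequences. Next let $y$ increase to 1, or to $4^{-1/3}$ in the second case. Finally, let $\mathbf b$ run through a countable dense subset of $\mathcal K$, or of $\mathcal K\cap\{b_2=b_3\}$ in the third case. A set of limit points is closed, so Theorem 3.2 follows. Theorem 3.1 is the case $a=1$. $\square$

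### 4.5. Proof of Theorem 3.3

By Lemma 4.5, the expected number of $n\le N$ for which $E_n(c\delta)$ occurs is $O(N^{11/12}(\log N)^2)$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=2^i$. Almost surely this number is $O(N^{11/12}(\log N)^4)$, and (4.19) gives the upper bound.

For the lower bound, apply Lemma 4.7 with $a=1$ to any configuration from Lemma 4.2 with $I<1$ and $\eta<c_0/2$. The balls $U_2$ and $U_3$ are a positive distance apart. So, for infinitely many $N$, at least $N^{11/12}/\log N$ integers $n\in[N,2N]$ satisfy $\mu(L_{2,n}\triangle L_{3,n})\ge c\varepsilon_n$. Since $n^{1/3}\varepsilon_n\to\infty$, the result follows. $\square$

### 4.6. Proof of Proposition 3.1 and of (3.2)

The symmetry of $\mathcal K$ gives $c_2=c_3$.

Suppose that $b$ maximizes $h_g-D$ on $\mathcal B$ or on $\mathcal B^*$. Integrate the inequality $h_g(b)-h_g(tb)\ge(1-t^2)D(b)$ over $t\in[0,1]$. The function $\int_0^1(\chi_b-\chi_{tb})\,dt$ is supported by $\{\chi_b\neq0\}$ and has squared norm $\|b\|_1/3$. Thus
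$$
D(b)^2\le\tfrac34\|b\|_1\,\|g\chi_b\|_2^2. \tag{4.20}
$$
Also $D(b)\ge f'\|b\|_1^2/(2s_\lambda)$, with equality only if $|b|$ is constant. For $\|g\|_2^2\le2\lambda$, we get
$$
\|b\|_1^3\le6\lambda s_\lambda^2/(f')^2.
$$

By (3.1), a triple $(b,0,0)$ with constant $b$ attains this bound, which identifies $c_1$. If $d=1$, a triple $(b,b,b)$ with $b(u)=xu$ attains it too. If $d\ge2$, no nonzero element of $\mathcal B^*$ has constant modulus. Since $\mathcal K$ is compact, $c_2<c_1$ in that case.

Next let $b,b'\in Z^*(g)$ and $z=b'-b$. Compare the common maximum with the value at $b+tz$, and integrate over $t\in[0,1]$. This gives
$$
\frac{D(z)}6\le\int g\Big(\frac{\chi_b+\chi_{b'}}2-\int_0^1\chi_{b+tz}\,dt\Big)dM\le\|g\|_2\Big(\frac{\|z\|_1}{12}\Big)^{1/2}.
$$
Hence $c_{23}^3\le4c_1^3$.

For the lower bound, put $q_i=s_\lambda^{-1}\int|u_1|^i\,d\nu$. Writing a standard Gaussian vector as its length times its direction gives $q_3=2q_1/(d+1)$ and $q_1^2\ge2/(\pi d)$. Apply (3.1) to $(0,b,-b)$, with $b(u)=xu_1$ and $x^3=3\lambda/((f')^2s_\lambda q_3)$. We obtain
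$$
c_{23}^3\ge(2xs_\lambda q_1)^3=2(d+1)q_1^2\,c_1^3>\frac4\pi c_1^3.
$$
The factor $2(d+1)q_1^2$ equals 4 for $d=1$ and $24/\pi^2$ for $d=2$. This proves the proposition and the bound stated after it.

Finally, let $d=1$. A limit $b(u)=xu$ corresponds to the rescaled midpoint $x$. By (3.1), every point of (3.2) is a limit point. Conversely, (4.20) gives $\|g\chi_b\|_2^2\ge\frac23(f')^2|x|^3$. For maximizers of opposite signs, the supports of the functions $\chi_b$ are disjoint, so these lower bounds add. This proves (3.2). $\square$
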